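# The Two-hop Collaborate Game Model: Approximation Threshold 1 − 1/e under a Size Budget When Nonzero Probabilities Are Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-hop Collaborate Game, a company invites users one at a time and earns revenue from those reached within $k$ hops. Under a size budget, Guo and Wu proved the ratio $1-1/e$ when $k\le1$ or all edges are certain. Otherwise their ratio is $1-e^{-1/\delta}$, where $\delta$ can be linear in the number $n$ of users. We study how far this can be improved at $k=2$, the first case that is not adaptive submodular. If every acceptance probability is zero or at least a constant, a lookahead policy has ratio $1-1/e-\varepsilon$. It runs in polynomial time when the nonzero edge probabilities are also bounded below, and in time $n^{2^{2^{O(\log^* n)}}}$ for arbitrary edge probabilities. Three lower bounds delimit this result. Unless NP = RP, no polynomial-time policy has ratio $1-1/e+\varepsilon$. Under the same hypothesis, if acceptance probabilities are unrestricted, none has ratio $1-e^{-(1-1/e)}+\varepsilon\approx0.469+\varepsilon$. Finally, no constant lookahead horizon gives a constant ratio for arbitrary edge probabilities.

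**Index Terms:** Collaborate Game model, revenue maximization, adaptive strategy, non-submodular optimization, hardness of approximation.

## 1 Introduction

Online social networks allow a company to reach many customers by approaching a few. Domingos and Richardson [3] posed the algorithmic problem of choosing these few, and Kempe et al. [4] connected it to submodular maximization. In the Collaborate Game model of Guo and Wu [1], [2], an invited user may refuse, a game spreads for only $k$ hops, and the company sees the outcome before sending its next invitation.

For Revenue Maximization under the Size Budget (RMSB), the greedy policy RMSBSolver of [1] has ratio $1-1/e$ in the adaptive submodular cases. For the other cases, [1] obtains $1-e^{-1/\delta}$ under a hypothesis on the greedy increments, where $\delta$ bounds the adaptive total primal curvature. On its datasets, $\delta$ ranges from 106 to 310 at $k=2$, so the guarantee is below one percent. Its authors ask for a meaningful ratio.

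The difficulty is that an invitation also buys information. It may reveal a user with unusually many live edges, who may reveal another, and so on. We show that at two hops, when nonzero acceptance probabilities are bounded below, short sequences of invitations earn almost as much per invitation as arbitrarily long ones. Our contributions, all for RMSB with $k=2$, are as follows.

1. When nonzero acceptance probabilities are bounded below by a constant, we obtain the ratio $1-1/e-\varepsilon$ (Theorem 2). The time is polynomial if nonzero edge probabilities are also bounded below, and slightly superpolynomial otherwise.
2. Unless NP = RP, this ratio is optimal in polynomial time, and without the assumption on acceptance probabilities the best ratio is at most $0.469$ (Theorem 3).
3. We construct instances showing that the lookahead horizon must grow with the iterated logarithm that appears in our bound (Theorem 4).

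**Organization:** Section 2 reviews related work and Section 3 fixes the model. Section 4 gives the algorithm, which Section 5 analyzes. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

Golovin and Krause [5] proved the ratio $1-1/e$ for adaptive submodular objectives. Smith and Thai [6] and Fujii and Sakaue [7] extended the analysis through curvature and the adaptive submodularity ratio. These analyses concern the greedy policy, which cannot attain $1-1/e$ here (Example 1). Peng and Chen [8] obtained a constant ratio under myopic feedback, and de Azevedo and Hennebelle [9] recently improved the adaptivity gap bounds under full-adoption feedback. Neither setting truncates the diffusion.

The closest algorithmic work concerns adaptive seeding, introduced by Seeman and Singer [10], in which first-stage users give access to their neighbors. Badanidiyuru et al. [11] obtained the ratio $(1-1/e)^2$ with policies built from small blocks, and we borrow that idea. Their benchmark has two stages, whereas ours may follow chains of any length. Small acceptance probabilities act in our hardness proof like the seeding costs studied in [12].

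We also use several classical ideas: reward per unit time up to a stopping time [13], sparse sampling [14], the threshold proof of the prophet inequality [15], first-passage splitting [16], and shifting [17]. Our reductions start from the hardness of coverage [18], [19].

## 3 Problem and Preliminaries

### 3.1 Model Recapitulation

The network is an undirected graph $G=(V,E)$ with $n\ge2$ users. Edge $e$ is *live* with probability $p_e$, and user $u$ accepts an invitation with probability $\theta_u$. These events are independent. A user can be invited once and becomes an *initiator* if she accepts. We call her *willing* if $\theta_u>0$.

A user at live distance $i\le k$ from the nearest initiator yields revenue $R_i$, where $R_0\ge\dots\ge R_k$ are positive integers. When $u$ accepts, the company observes the edges along which the game is offered. These are the edges with an endpoint at live distance less than $k$ from $u$. We write $\psi$ for the observations made so far.

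From now on $k=2$. A user is *open* if she is an initiator or a live neighbor of one, and *closed* otherwise. The observed edges are exactly those incident to open users. Let $A$ be the set of initiators, $O$ the set of open users, and $N(\cdot)$ the live neighborhood. The revenue is
$$(R_0-R_1)|A|+(R_1-R_2)|O|+R_2|O\cup N(O)|.\tag{1}$$

### 3.2 Problem Definition

**Problem 1 (RMSB).** Given $b\le n$, maximize the expected revenue over adaptive policies that always send at most $b$ invitations.

Let $\mathrm{OPT}$ denote the optimum. Let $\theta,p\in(0,1]$ be lower bounds on the nonzero acceptance probabilities and the nonzero edge probabilities, respectively. We assume some user is willing, so $\mathrm{OPT}\ge\theta R_0$. Put
$$\ell=\log^*\min\{n,1/p\},$$
where $\log^*x$ counts the applications of $\ln$ needed to bring $x$ to at most 1.

## 4 Algorithm

**Definition 1 (Rate).** A *phase of horizon $M$* from $\psi$ is a policy that sends between 1 and $M$ further invitations. Its *gain* is the increase in revenue, and its *length* is the number of invitations. Its *profit at price $\lambda$* is $\text{gain}-\lambda\cdot\text{length}$. Let $\lambda_M(\psi)$ be the maximum of $\mathbb E[\text{gain}]/\mathbb E[\text{length}]$ over such phases, and let $\lambda_\infty=\lambda_n$.

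Equivalently, $\lambda_M(\psi)$ is the least price at which no phase of horizon $M$ has positive expected profit. RMSBSolver repeatedly executes a phase attaining $\lambda_1$. We use a larger horizon $L$. For $0<\eta<1/4$, set
$$K=2(6/\theta)^{\ell+2},\qquad z=K+\frac{16K}{\theta\eta},\qquad t=\frac{z^2}{\eta},$$
$$m=\lceil t/\eta\rceil,\qquad h=\lceil9K/\eta\rceil,\qquad L=(m+2)^{h+1}+\ell+2.\tag{2}$$
For fixed $\theta$ and $\eta$, we have $L=2^{2^{O(\ell+1)}}$.

> **Algorithm 1: PhaseSolver**
>
> 1. Set $\zeta=\eta\theta R_0/n$.
> 2. If $b<L/\eta$, execute the phase of Lemma 1(a) with horizon $b$ and price 0, and stop.
> 3. Otherwise, while at least $L$ invitations remain, execute the phase of Lemma 1(b) with horizon $L$.

**Lemma 1.** Let $M\le n$ and $0<\zeta\le R_0$. In time $(nR_0/\zeta)^{O(M^2)}$ times a polynomial in the input size, a randomized policy can execute a phase of horizon $M$ with either of the following guarantees.

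(a) Its expected profit at a given price $\lambda\ge0$ is within $\zeta$ of the maximum.

(b) Its expected profit at price $\lambda_M(\psi)$ is at least $-\zeta$.

*Proof.* We use sparse sampling [14]. Let $g$ be the gain of inviting $u$ and $\psi'$ the resulting state. The optimal values satisfy $V_0=0$ and
$$Q_j(\psi,u)=\mathbb E[g+V_{j-1}(\psi')]-\lambda,\qquad V_j(\psi)=\max\{0,\max_uQ_j(\psi,u)\}.$$
Estimate each expectation recursively from $s$ independent samples. Let $e_j$ be the supremum over states of $\mathbb E\max_u|\hat Q_j-Q_j|$, with $e_0=0$. Since $g+V_{j-1}\in[0,nR_0]$, we have $e_j\le n(e_{j-1}+nR_0/\sqrt s)$. Thus every $e_j$ is at most $\bar e=Mn^{M+1}R_0/\sqrt s$. One estimate uses $(ns)^{O(M)}$ samples.

For (a), recompute the estimates at each step and take the best estimated action, with stopping forbidden at the first step. Each decision loses at most $2\bar e$ in expectation, for a total of $2M\bar e$.

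For (b), put $\zeta_0=\zeta/(M+4)$. Estimate $\max_uQ_M(\psi,u)$ at all multiples of $\zeta_0$ in $[0,nR_0]$. Run (a) at the largest such price $\hat\lambda$ whose estimate is at least $-\zeta_0$. Price 0 always qualifies.

Suppose all these estimates are within $\zeta_0$ and $2M\bar e\le\zeta_0$. Then $\hat\lambda\ge\lambda_M-\zeta_0$, and the expected profit at $\hat\lambda$ is at least $-3\zeta_0$. At $\lambda_M$ it is therefore at least $-(M+3)\zeta_0$. Some estimate fails with probability at most $(1+nR_0/\zeta_0)\bar e/\zeta_0$, and a failure costs at most $MnR_0$. Taking $s=(nR_0/\zeta)^{O(M)}$ makes both this expected cost and $2M\bar e$ at most $\zeta_0$. ∎

## 5 Theoretical Analysis

The main step is to prove that $\lambda_L(\psi)\ge(1-4\eta)\lambda_\infty(\psi)$ in every state.

### 5.1 Related Conclusions

We first remove the dependence caused by undirected edges. For a function $c$ on users, write $c(X)=\sum_{x\in X}c(x)$.

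**Definition 2 (List instance).** Each user $x$ has a random list $N(x)\subseteq V\setminus\{x\}$. It contains $y$ with probability $p_{xy}$, independently over all ordered pairs. Opening a user reveals her list. When $u$ accepts, she is opened if she was closed, and then the closed members of $N(u)$ are opened. The revenue is $c_0(A)+c_1(O)+c_2(O\cup N(O))$ for nonnegative weights $c_0,c_1,c_2$.

**Lemma 2.** For every reachable $\psi$ with an uninvited user, there is a list instance on $V$ whose rates at the empty state equal $\lambda_M(\psi)$ for all $M$. Its nonzero probabilities obey the same bounds $\theta$ and $p$.

*Proof.* First give both orientations of edge $e$ probability $p_e$, and use the weights in (1). Record the invited set, $A$, $O$, and the sets $N(x)\setminus O$ for $x\in O$. This record determines the revenue. In both models, the edges from newly opened users to users who remain closed are distinct and previously unobserved. The record therefore has the same transition law in both models, given any history, so the optimal profits agree.

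Now absorb $\psi$ into the instance. Set collected weights to zero, and set $\theta_u=0$ for invited users. Delete $O$ from all lists, and fix the lists of users in $O$ at their recorded values. ∎

Until Theorem 1, we work in this list instance and omit $\psi$.

Identify an invitation with its recipient $u$, and let $g(u)$ be its gain. If an earlier invitation opened $u$, that invitation is the *parent* of $u$. If $u$ was closed when invited, she is a *root*. A *selection* is a set of invitations whose membership is decided, for each invitation, from the history before it is sent.

A *menu* $\mathbf X$ is a set $X$ of users with specified lists. Put $r(\mathbf X)=c_1(X)+c_2(X\cup N(X))$. Fix a price $\lambda$. Start with $X$ open and nobody invited, and define
$$U_M(\mathbf X)=\max\ \mathbb E[\text{final revenue}-\lambda\cdot\text{number of invitations}],$$
over policies sending at most $M$ invitations, possibly none. Let $F_M(X)=\mathbb E\,U_M(\mathbf X)$, where the lists on $X$ are drawn afresh. Both functions are nonnegative and nondecreasing in $M$. If $\lambda\ge\lambda_M$, then $U_M(\emptyset)=0$.

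The next lemma depends on $k=2$: the gain of an invitation uses only the recipient's list and the lists it newly reveals.

**Lemma 3.** Condition on the history of a run up to a stopping time. Let $\mathbf Y$ consist of some open users with their actual lists. Let $\mathbf W$ consist of other open users with arbitrary lists. Let $\mathcal D$ be a selection of at most $M$ later invitations, each sent to a member of $Y$, a user opened by $\mathcal D$, or a closed user. Then
$$r(\mathbf Y)+\mathbb E\sum_{u\in\mathcal D}(g(u)-\lambda)\le U_M(\mathbf Y\cup\mathbf W).$$

*Proof.* We give a policy that starts from $\mathbf Y\cup\mathbf W$ and simulates the rest of the run. It really sends the invitations of $\mathcal D$. For these, it copies into the simulation the real answer and the real lists of the users newly opened in the simulation. For all other invitations it draws answers and lists privately.

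By induction, every user open in reality is open in the simulation, and users in $Y$ or opened by $\mathcal D$ have the same lists in both. Every copied outcome is thus fresh, and the simulation has the correct law.

The gain $g(u)$ consists of $c_0(u)$ and weights collected by opening new users. For $u\in\mathcal D$, all these weights are also collected in reality. They are counted once each, and none is counted in $r(\mathbf Y)$. ∎

**Lemma 4.** For menus $\mathbf X,\mathbf Y$ on disjoint sets:

(i) $U_M(\mathbf X\cup\mathbf Y)\le U_M(\mathbf X)+U_M(\mathbf Y)$;

(ii) $U_M(\mathbf X)\le\mathbb E\,U_M(\mathbf X\cup\mathbf Y')$, where $\mathbf Y'$ has fresh lists on $Y$;

(iii) $U_M(\mathbf X)\le U_M(\mathbf X\cup\mathbf Y)+F_M(Y)$.

In particular, $F_M$ is monotone and subadditive.

*Proof.* For (ii), follow an optimal policy for $\mathbf X$, reading a list on $Y$ only when that policy would reveal it. Additional open users cannot reduce the revenue.

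Next take any menu $\mathbf Y'$ on $Y$ and an optimal run from $\mathbf X\cup\mathbf Y'$. Split it into two selections: the invitations to $Y$ with their descendants, and the rest. Since $r$ is subadditive, Lemma 3 gives
$$U_M(\mathbf X\cup\mathbf Y')\le U_M(\mathbf X\cup\mathbf W)+U_M(\mathbf Y')$$
for $\mathbf W=\emptyset$ and for $\mathbf W=\mathbf Y$. The first choice proves (i). The second, averaged over $\mathbf Y'$ and combined with (ii), proves (iii). ∎

### 5.2 Non-Submodularity

A policy can prefer users whose observed lists are unusually valuable. We now bound this advantage on average over its invitations. Scale the weights so that the price is 1. Maxima over $x$ below range over willing users, and an empty maximum is zero.

**Lemma 5.** For every $X\subseteq V$,
$$\mathbb E\max_{x\in X}\bigl(1+F_M(N(x))\bigr)\le\frac3\theta\bigl(1+F_{M+1}(X)\bigr).\tag{3}$$
If $\lambda_{M+1}\le1$, then every willing $x$ satisfies
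$$\mathbb E\,F_M(N(x))\le2/\theta.\tag{4}$$

*Proof.* Fix $\mathbf X$ and a willing $x\in X$. Let $\mathbf Y$ have fresh lists on $N(x)\setminus X$. Invite $x$, stop if she refuses, and otherwise continue optimally. Having $x$ already an initiator does not lower the value of $\mathbf X\cup\mathbf Y$, since inviting her there would open nobody. Hence
$$U_{M+1}(\mathbf X)\ge\theta\,\mathbb E\,U_M(\mathbf X\cup\mathbf Y)-1.$$
Subadditivity and Lemma 4(iii) give
$$F_M(N(x))\le\mathbb E\,U_M(\mathbf X\cup\mathbf Y)+2F_M(X)\le\frac{1+U_{M+1}(\mathbf X)}\theta+2F_M(X).$$
Maximizing over $x$ and averaging over $\mathbf X$ proves (3).

For (4), let $\beta$ be the expected value of $U_M$ on the menu opened when $x$ accepts in the empty state. As above, $0=U_{M+1}(\emptyset)\ge\theta\beta-1$. Lemma 4(ii) gives $F_M(\{x\})\le\beta$, and Lemma 4(iii) then gives $\mathbb E\,F_M(N(x))\le2\beta$. ∎

A *trunk* is a selection, in a run from the empty state, that contains the parent of each of its non-root members. Let $O(\mathcal K)$ be the set of willing users opened by a trunk $\mathcal K$. It contains all accepting members of $\mathcal K$. The event $x\in O(\mathcal K)$ is decided before $N(x)$ is revealed. Thus, for any functions $\varphi_x$,
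$$\mathbb E\sum_{x\in O(\mathcal K)}\varphi_x(N(x))=\sum_x\Pr[x\in O(\mathcal K)]\;\mathbb E\varphi_x(N(x)).\tag{5}$$

**Lemma 6.** If $\lambda_{M+\ell+2}\le1$, then every trunk satisfies
$$\mathbb E\sum_{x\in O(\mathcal K)}\bigl(F_M(N(x))-K\bigr)^+\le8K\,\mathbb E|\mathcal K|.$$

*Proof.* We may assume $\mathbb E|\mathcal K|>0$. Put $D=3/\theta$, so that $K=2(2D)^{\ell+2}$. For willing $x$, define
$$\rho_0(x)=\frac{\mathbb E(F_M(N(x))-K)^+}{K},\qquad\rho_{j+1}(x)=\Pr[\rho_j(N(x))\ge1].$$
For other users put $\rho_j(x)=0$. By (4), all these numbers lie in $[0,1]$.

*Step 1: sets of large $\rho_j$-weight are valuable.* With $K_j=K/(2D)^{j+1}$, we claim
$$1+F_{M+j+1}(X)\ge K_j\min\{1,\rho_j(X)\}.\tag{6}$$
For $j=0$, let $\alpha$ be the probability that some willing $x\in X$ has $F_M(N(x))>K$. Taking the first such $x$ and using independence gives
$$\mathbb E\max_{x\in X}F_M(N(x))\ge K\alpha+(1-\alpha)K\rho_0(X)\ge K\min\{1,\rho_0(X)\}.$$
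Now apply (3).

For the induction step, some willing $x\in X$ has $\rho_j(N(x))\ge1$ with probability at least
$$1-e^{-\rho_{j+1}(X)}\ge\tfrac12\min\{1,\rho_{j+1}(X)\}.$$
For this $x$, the induction hypothesis gives $1+F_{M+j+1}(N(x))\ge K_j$. Applying (3) proves (6) for $j+1$.

*Step 2: a tail bound.* Fix $j\le\ell$ and a willing $x$. The variable $W=\rho_j(N(x))$ is a sum of independent terms in $[0,1]$. Since $\min\{1,\sum w_i\}\ge1-\prod(1-w_i)$, (6) and (4) give
$$1-e^{-\mathbb EW}\le\mathbb E\min\{1,W\}\le D/K_j\le1/4.$$
So $\mathbb EW\le1/2$ and $\mathbb Ee^W\le e^{(e-1)\mathbb EW}\le e$. Each possible list entry appears with probability at least $p$, so $W\le\min\{n,1/p\}$ always.

Reveal the terms of $W$ until their sum first reaches 1. This happens with probability $\rho_{j+1}(x)$, and the sum is then below 2. Conditionally, the remaining sum is stochastically at most $W$. Using $a^+\le e^{a-1}$, we obtain for every $y\ge1$
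$$\mathbb E(W-y)^+\le\rho_{j+1}(x)\,\mathbb E(W+2-y)^+\le e^{2-y}\rho_{j+1}(x).\tag{7}$$

*Step 3: iteration.* Let $s_j=\mathbb E\rho_j(O(\mathcal K))/\mathbb E|\mathcal K|$. Every user of $O(\mathcal K)$ lies in $\{u\}\cup N(u)$ for some accepting $u\in\mathcal K$. Therefore $s_\ell\le1+\min\{n,1/p\}$, and
$$\rho_j(O(\mathcal K))\le(1+y)|\mathcal K|+\sum_{u\in O(\mathcal K)}(\rho_j(N(u))-y)^+.$$
By (5) and (7), $s_j\le1+y+e^{2-y}s_{j+1}$. Choosing $y=2+\ln(1+s_{j+1})$ gives
$$s_j\le4+\ln(1+s_{j+1}).$$
If $s_{j+1}\le8\nu$ with $\nu\ge1$, it follows that $s_j\le8\max\{1,\ln\nu\}$. After $\ell$ applications, $s_0\le8$. By (5), this is the assertion. ∎

### 5.3 Further Estimation

We now cut an optimal phase into small pieces, first bounding the number of children of an invitation and then the depth. Assume $\lambda_\infty>0$, since otherwise there is nothing to prove. Fix a deterministic phase attaining $\lambda_\infty$.

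**Lemma 7.** This phase has a trunk $\mathcal K$ that contains all roots, in which every invitation has at most $m+2$ children, and for which
$$\mathbb E\sum_{u\in\mathcal K}g(u)\ge(1-3\eta)\lambda_\infty\,\mathbb E|\mathcal K|.$$

*Proof.* Scale so that the price is $\lambda_\infty=1$. Write $U=U_n$ and $F=F_n$, and fix an order on $V$.

*Two exempt children.* For willing $x$, scan $N(x)$ in order. Let $\sigma(x)$ be the first entry at which the scanned set has $F$-value above $z$. Let $P(x)$ and $Q(x)$ be the parts of the list strictly before and after it. If there is no such entry, put $P(x)=N(x)$ and $Q(x)=\emptyset$. Then $F(P(x))\le z$. Entries after $\sigma(x)$ are fresh, so monotonicity and (4) give
$$\mathbb E\,F(Q(x))\le\frac2\theta\Pr[F(N(x))>z].\tag{8}$$

When $u$ accepts, let $X_u\subseteq N(u)$ be the set of other users she opens. Write $X_u\cap P(u)=\{x_1,\dots,x_q\}$, and condition on everything before the lists on $X_u$ are revealed. By Lemma 4(ii), the $U$-values of the prefixes of this sequence form a nonnegative submartingale whose final mean is at most $z$.

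Let $\tau$ be the first index at which the value exceeds $t$. By Doob's inequality, $\tau$ exists with probability at most $z/t$. Given $\tau$, the suffix after it has expected $U$-value at most $z$.

Call $\sigma(u)$ and $x_\tau$ *exempt* if they exist, and let $X'_u$ be $X_u$ without them. Split $X'_u$ into the prefix before $\tau$ (the whole sequence if $\tau$ does not exist), the suffix after $\tau$, and $X_u\cap Q(u)$. Lemma 4(i) gives
$$U(\mathbf X'_u)\le t+\xi_u,\tag{9}$$
where $\xi_u\ge0$ has conditional mean at most $z^2/t+F(Q(u))$. Put $\xi_u=0$ if $u$ refuses.

*Pruning.* Put all roots in $\mathcal K$. For each accepting $u\in\mathcal K$, also keep her exempt children and the first $m$ invitations to $X'_u$. This defines a trunk with the required degree bound. By (5), (8) and Lemma 6,
$$\mathbb E\sum_{u\in\mathcal K}\xi_u\le\Bigl(\frac{z^2}t+\frac2\theta\cdot\frac{8K}{z-K}\Bigr)\mathbb E|\mathcal K|=2\eta\,\mathbb E|\mathcal K|.$$

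Call $u\in\mathcal K$ *full* if at least $m$ invitations go to $X'_u$. At most $|\mathcal K|/m$ members are full. The discarded invitations are partitioned into one selection for each full $u$, consisting of the later invitations to $X'_u$ and their descendants.

Apply Lemma 3 just after the $m$-th invitation to $X'_u$. The conditional expected profit of this selection is at most $U(\mathbf X'_u)$. By (9), the expected profit of all discarded invitations is at most $(t/m+2\eta)\mathbb E|\mathcal K|\le3\eta\,\mathbb E|\mathcal K|$. The whole phase has expected profit zero, which proves the lemma. ∎

**Theorem 1.** In every two-hop instance and every reachable state $\psi$ with an uninvited user, the horizon $L$ in (2) satisfies
$$\lambda_L(\psi)\ge(1-4\eta)\lambda_\infty(\psi).$$

*Proof.* Pass to the list instance of Lemma 2. The gain of an invitation is at most what it would earn alone in the same realization, so $\lambda_\infty>0$ implies $\lambda_1>0$. Take $\mathcal K$ from Lemma 7. Now rescale so that the price is $\lambda_L=1$, and put $M=(m+2)^{h+1}=L-\ell-2$.

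Give roots depth 0. For $J\in\{0,\dots,h-1\}$, call an accepting member of $\mathcal K$ an *anchor* if its depth is $J$ modulo $h$. Partition $\mathcal K$ into two kinds of pieces:

- each root, together with its descendants in $\mathcal K$ of depth at most $J$;
- for each anchor, its proper descendants in $\mathcal K$ at distance at most $h$.

Every piece is a selection of size at most $M$. Apply Lemma 3 just before the root is invited, or just after the anchor accepts. A root's piece has expected profit at most $U_M(\emptyset)=0$. The piece of an anchor $u$ has conditional expected profit at most $U_M(\mathbf X_u)$, whose mean over the new lists is $F_M(X_u)\le F_M(N(u))$.

Each accepting member is an anchor for exactly one $J$. Averaging over $J$ and using Lemma 6,
$$\mathbb E\sum_{u\in\mathcal K}(g(u)-1)\le\frac1h\,\mathbb E\sum_{\text{accepting }u\in\mathcal K}F_M(N(u))\le\frac{9K}h\,\mathbb E|\mathcal K|\le\eta\,\mathbb E|\mathcal K|.$$
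With Lemma 7, this gives $(1-3\eta)\lambda_\infty\le(1+\eta)\lambda_L$, and the theorem follows. ∎

**Theorem 2.** Fix $\theta\in(0,1]$ and $\varepsilon\in(0,1)$. On two-hop RMSB instances with every $\theta_u\in\{0\}\cup[\theta,1]$, PhaseSolver with $\eta=\varepsilon/7$ has expected revenue at least $(1-1/e-\varepsilon)\mathrm{OPT}$. Its time is $n^{2^{2^{O(\ell+1)}}}$ times a polynomial in the input size. This is polynomial if the nonzero edge probabilities are at least a constant, and $\ell\le\log^*n$ in all cases.

*Proof.* The time bound follows from Lemma 1 and (2). If $b<L/\eta$, Lemma 1(a) gives revenue at least $\mathrm{OPT}-\zeta\ge(1-\eta)\mathrm{OPT}$. So suppose $b\ge L/\eta$.

Let $Z$ be the revenue of a fixed optimal policy $\pi^*$ in the actual realization, so that $\mathbb EZ=\mathrm{OPT}$. Consider a phase that starts in state $\psi$ after $s$ invitations, with revenue $f$. Let $d$ be its length and $f'$ its final revenue.

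Since $d$ and $Z$ may be correlated, we compare with the following policy. Execute the phase, and then, with probability $d/L$, run $\pi^*$ from its beginning, reusing the outcomes of invitations already sent. Its expected gain is at least $\mathbb E[d(Z-f)\mid\psi]/L$. Its expected length is at most $(1+b/L)\mathbb E[d\mid\psi]$. Hence
$$\mathbb E[d(Z-f)\mid\psi]\le(b+L)\lambda_\infty(\psi)\,\mathbb E[d\mid\psi].$$
Put $c=(1-4\eta)/(b+L)$. Lemma 1(b) and Theorem 1 give
$$\mathbb E[f'-f+cdf\mid\psi]\ge\mathbb E[cdZ\mid\psi]-\zeta.\tag{10}$$

Multiply (10) by $e^{cs}$, sum over the phases, and take expectations. The left side is bounded by a telescoping sum, because $f'\ge f$ implies
$$e^{cs}(f'-f+cdf)\le e^{c(s+d)}f'-e^{cs}f.$$
The total number of invitations lies in $(b-L,b]$, so on the right side
$$\sum_{\text{phases}}cd\,e^{cs}\ge e^{-cL}\bigl(e^{c(b-L)}-1\bigr).$$
Dividing by $e^{cb}$, we find that the expected final revenue is at least
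$$\bigl(e^{-2cL}-e^{-c(b+L)}\bigr)\mathrm{OPT}-b\zeta\ge(1-2\eta-e^{-1+4\eta}-\eta)\mathrm{OPT}\ge(1-1/e-7\eta)\mathrm{OPT}.\qquad∎$$

## 6 Lower Bounds

Fix any revenue vector, and call an edge *sure* if its probability is 1. We first note that no better estimate of $\delta$ could give Theorem 2 for RMSBSolver.

**Example 1.** Take $b-1$ hubs, each with $M$ leaves on sure edges. Join each hub to $N$ private *tickets* by edges of probability $p$, and join one *key* to all tickets by sure edges. Add $b$ *decoys*, each joined to a private hub with $\lceil(p+\varepsilon)M\rceil$ leaves, all by sure edges. The key, tickets and decoys always accept, and all other users refuse.

For large $M$, RMSBSolver invites only decoys. Inviting the key and then one ticket with a live edge to each hub earns at least $(b-1)(1-(1-p)^N)MR_2$. So the worst-case ratio of RMSBSolver is at most $p$. At $p=1/2$, the value used in the experiments of [1], this is below $1-1/e$.

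### 6.1 Hardness of Approximation

**Lemma 8** ([18], in the form given in [19]). For every $\eta>0$, given an integer $q$ and a family of subsets of $\Omega$, each of size $|\Omega|/q$, it is NP-hard to distinguish the following cases.

- YES: some $q$ sets partition $\Omega$.
- NO: for every $j$, any $j$ sets cover at most a fraction $1-e^{-j/q}+\eta$ of $\Omega$.

The statement in [19] has $(1-1/q)^j$ in place of $e^{-j/q}$, for $j\le c_0q$ with any constant $c_0$. The form above follows by taking $c_0\ge\ln(1/\eta)$ and $q$ large. We may assume that $q$ exceeds any given constant, since otherwise enumeration solves the problem.

**Theorem 3.** Let $\varepsilon>0$. Unless NP = RP, no randomized polynomial-time policy for two-hop RMSB has either of the following ratios.

(a) $1-1/e+\varepsilon$, even when all $\theta_u$ and $p_e$ equal 1.

(b) $1-e^{-(1-1/e)}+\varepsilon$, when acceptance probabilities are unrestricted, even if all $p_e\in\{p,1\}$ for a constant $p=p(\varepsilon)>0$.

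*Proof.* A policy's expected revenue can be estimated by simulation. A gap in OPT would therefore put NP in BPP, which implies NP = RP. Take a rational $\eta>0$ sufficiently small in terms of $\varepsilon$.

(a) This is the usual embedding of coverage. Give each element $\lceil qR_0/\eta\rceil$ hubs with $M$ leaves each. Give each set a user adjacent to the hubs of its elements, and let $b=q$. Any other user reaches the leaves of at most one hub. Normalize revenue by $R_2$ times the number of leaves. For polynomially large $M$, OPT is at least 1 in the YES case and at most $1-1/e+3\eta$ in the NO case.

(b) Put $p=\eta$, $C=\lceil(e-2)q\rceil$ and $b=\lceil(e-1+\eta)q^2\rceil$. Create the following users.

- Each point of $\Omega\times\Omega$ has a block of $M$ users, who refuse.
- Each ordered pair of sets $(S,T)$ has a hub, who refuses. It is joined by sure edges to all users in the blocks of $S\times T$.
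- Each pair $(S,T)$ has $N$ tickets, who accept, where $(1-p)^N\le\eta$. Each is joined to its hub by an edge of probability $p$.
- Each set $S$ has $b$ keys with acceptance probability $1/C$. They are joined by sure edges to all tickets of the pairs $(S,\cdot)$.

A block yields $MR_2$ if an adjacent hub is open, and zero otherwise. Normalize revenue by $|\Omega|^2MR_2$. Choose $M$ polynomially large, so that users outside the blocks contribute at most $\eta$.

*YES case.* For each set of the partition, invite its keys until one accepts. The total number of invitations has mean $qC\le(e-2)q^2+q$ and variance at most $q^3$. For large $q$, Chebyshev's inequality shows that $q^2$ invitations remain with probability at least $1-\eta$. All tickets of these sets are now open. For each pair of partition sets, invite a ticket whose hub edge is live, if there is one. Thus $\mathrm{OPT}\ge1-2\eta$.

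*NO case.* Fix any policy, and call $S$ *active* once one of its keys accepts. Consider a ticket of $(S,T)$ invited before then. The ticket is closed, so if its hub is also closed, their edge is unobserved. The invitation therefore opens the hub with probability at most $p$. Each hub covers a fraction $1/q^2$ of the blocks, so these invitations contribute at most $pb/q^2\le2\eta$ in expectation.

Let $qt_S$ be the number of tickets of the pairs $(S,\cdot)$ invited after $S$ becomes active, and put $y_S=1-e^{-t_S}$. By Lemma 8, such tickets cover at most a fraction
$$1-\exp\Bigl(-\sum_{S\ni\omega}t_S\Bigr)+\eta=1-\prod_{S\ni\omega}(1-y_S)+\eta$$
of the row $\{\omega\}\times\Omega$. Apart from $\eta$, this is the probability that $\omega$ is covered by a random family containing each $S$ independently with probability $y_S$. Average over $\omega$, and apply Lemma 8 to this family. By concavity, the covered fraction is at most
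$$1-\exp\Bigl(-\frac1q\sum_Sy_S\Bigr)+2\eta.$$

The tangent to $1-e^{-x}$ at $x=1$ gives $y_S\le(t_S+e-2)/e\le(qt_S+C)/(eq)$ for active $S$. Inactive sets have $y_S=0$. Moreover, $C$ times the expected number of accepting keys equals the expected number of key invitations. Therefore
$$\mathbb E\,\frac1q\sum_Sy_S\le\frac b{eq^2}\le1-\frac1e+\eta.$$
Using concavity again and adding the error terms gives $\mathrm{OPT}\le1-e^{-(1-1/e)}+6\eta$. ∎

### 6.2 Necessary Lookahead

The *$L$-lookahead policy* repeatedly executes a phase attaining $\lambda_L(\psi)$ until its budget runs out. In this subsection $L$ is arbitrary.

**Theorem 4.** Let $L\ge1$, $0<\varepsilon<1$ and $\Gamma=\lceil10(L+1)/\varepsilon\rceil$. There are two-hop instances with all $\theta_u\in\{0,1\}$, arbitrarily large budget, and $\ell\le2L+\log^*\Gamma$, on which the $L$-lookahead policy earns at most $\varepsilon\,\mathrm{OPT}$.

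*Proof.* Define $n_1=1$, $p_j=1/(\Gamma n_j)$ and $n_{j+1}=\Gamma p_j^{-n_j}$. A *tower* is a tree of accepting users with levels $L+1,\dots,1$, in which a user of level $j\ge2$ has $n_j$ children. Edges below the top are sure. Edges below level $j\le L$ have probability $p_j$, and each level-1 user has one such edge, leading to the tower's hub. The hub has $M$ leaves on sure edges, and it and its leaves refuse.

Take $q$ towers and budget $b=q(L+1)$. Add $b$ decoys as in Example 1, each with $4M/\Gamma$ leaves, where $M$ is a large multiple of $\Gamma$. The numbers $a_j=1/p_j$ satisfy $a_1=\Gamma$ and
$$a_{j+1}=\Gamma^2a_j^{n_j}\le a_j^{a_j}\le e^{e^{a_j}},$$
which gives the bound on $\ell$.

In each tower, a policy can invite the top and then repeatedly invite a child whose downward edges are all live. At each level such a child exists with probability at least $1-e^{-\Gamma}$. Hence $\mathrm{OPT}\ge qMR_2/2$.

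Now consider a phase of horizon $L$ that starts with all towers untouched. An *accident* occurs when a user who is closed when invited opens another user across an edge that is not sure. Each invitation causes an accident with conditional probability at most $2/\Gamma$.

If a tower's hub is opened, the responsible invitation and its ancestors form a path in that tower. Unless there was an accident in that tower, the path starts across a sure edge. It then contains the top and needs at least $L+1$ invitations, which is impossible. For large $M$, the expected gain from towers is therefore at most $3MR_2/\Gamma$ times the expected number of invitations sent to them.

Each decoy gains the same amount, between $4MR_2/\Gamma$ and $5MR_2/\Gamma$. So a phase of maximum rate invites only decoys, and the towers remain untouched. The policy earns at most $5bMR_2/\Gamma\le\varepsilon\,\mathrm{OPT}$. ∎

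## 7 Conclusion

For two-hop RMSB with all nonzero probabilities bounded below by constants, the polynomial-time approximation threshold is exactly $1-1/e$ unless NP = RP. Arbitrary edge probabilities can be handled in slightly superpolynomial time. For fixed $\theta$ and small fixed $\varepsilon$, the horizon that lookahead needs lies between $\Omega(\ell)$ and $2^{2^{O(\ell+1)}}$. Arbitrarily small acceptance probabilities lower the threshold to at most $0.469$.

The exponent in our running time is very large, so the algorithm is of theoretical interest only. Theorem 2 does not cover community budgets or $k\ge3$. It also does not cover acceptance probabilities drawn uniformly from all of $[0,1]$ as in [1], since their minimum tends to zero. We leave open the exact two-hop threshold for unrestricted acceptance probabilities.
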